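# Approximating the Geometric Knapsack Problem for Nested Fat Shapes in Semialgebraic Containers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The geometric knapsack problem asks for a most profitable selection of items that can be packed into a container. For every fixed dimension we give a polynomial time approximation scheme (PTAS) when the items are scaled copies of finitely many fixed star-shaped semialgebraic bodies. The scheme works with or without rotations and uses no resource augmentation. The container is part of the input and may be any set described by polynomial inequalities of bounded degree. More generally, it suffices that the items are fat, are described in the same way, and form a bounded number of chains under containment. Unless P = NP, neither fatness nor the chain condition can be omitted from this statement.

## 1 Introduction

How well a packing problem can be approximated depends strongly on the shapes involved. We study this dependence for the following form of the knapsack problem.

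Fix a dimension $d$ and a group $G$ of orthogonal $d\times d$ matrices, such as the trivial group, the rotations by right angles, or all rotations. The input consists of items $K_1,\dots,K_n\subset\mathbb R^d$ with rational profits $p_i>0$ and a container $C\subset\mathbb R^d$. A *placement* of an item $K$ is a set $AK+x$ with $A\in G$ and $x\in\mathbb R^d$. We call $x$ its *position*. A *packing* consists of pairwise disjoint placements of some of the items inside $C$, and its total profit is to be maximized. Items are open sets, so they may touch.

Harren [1] asked how much is gained by restricting the items to one shape. For axis-parallel hypercubes in a hypercube he obtained the ratio $1+2^{-d}+\varepsilon$ and left the existence of a PTAS open. Jansen and Solis-Oba [2] found one for $d=2$, and Jansen, Khan, Lira and Sreenivas [3] for every fixed $d$. Faster schemes followed [4, 5]. These algorithms rest on a detailed analysis of the rectilinear gaps between large hypercubes.

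Other schemes cover balls [6, 7] and certain convex polygons with obtuse angles [6]. They use the fact that large items of these shapes always leave a constant part of a box empty. Neither method applies to freely rotating squares, or to a container that consists of many narrow passages. Acharya et al. [6] ask for which types of objects a PTAS exists.

**Our Contribution.** We show that two properties of hypercubes suffice: they are fat, and a smaller one fits into a larger one. Theorem 1 gives a PTAS in every fixed dimension for fat items that can be split into a constant number of chains under containment. The items and the container must be semialgebraic sets of bounded degree. Section 2 has the precise definitions. The packing is exact, and its coordinates are algebraic numbers of bounded degree.

In particular, there is a PTAS for scaled copies of any fixed finite set of star-shaped semialgebraic bodies (Corollary 1). Examples are cubes, simplices, ellipsoids and L-shapes, in any mixture. The container may be a non-convex polyhedron with holes. It may also be a union of many distant containers of different shapes, so the multiple knapsack problem is included. To our knowledge, for general profits the result is new already for freely rotating squares in a square, and for axis-parallel squares of different sizes in a polygon.

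The proof does not analyse the shape of the gaps. Its main step is an exchange argument. Once a small fraction of the larger items is given up, their positions no longer matter for the much smaller items, whatever the container is. This leaves a constant number of items whose positions do matter. We show that polynomially many candidate placements suffice for them.

Theorem 2 shows the limits of the result. Unless P = NP, there is no PTAS for scaled copies of one U-shaped polygon, nor for congruent thin boxes in $\mathbb R^3$ with rotations by right angles. Unless FPT = W[1], there is no efficient PTAS even for unit cubes in $\mathbb R^3$. In all three cases the container is part of the input.

**Related Problems.** The closest hypotheses appear in work of Dell'Arriva, de Oliveira Silva and Miyazawa [8]. Under a grid condition similar to our fatness, together with the chain condition, they obtain an asymptotic PTAS for *bin packing* by translations into unit cubes. In that problem leftover items can go into extra bins. In the knapsack problem, items of negligible volume may carry almost all the profit.

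Chagas, Dell'Arriva and Miyazawa [7] handle fat convex items with rotations in slightly enlarged knapsacks. Merino and Wiese [9] give constant factors for freely rotating convex polygons, in general in quasi-polynomial time. The polygons in [6] need not be nested, so that result is incomparable to ours. For $d=1$, our problem contains the multiple knapsack problem, for which Chekuri and Khanna [10] gave a PTAS. For equal squares in a polygonal region see [11, 12].

We borrow several ideas. The selection of items is from [10], linear grouping is from [13], grid shifting is from [11], and the rounding argument is from [14]. Making room by discarding the cheapest of several large items is the idea of Lemma 5 in [1]. Size levels with their own grids, and the use of real algebra inside a grid cell, go back to Miyazawa et al. [15] and are developed in [7, 8]. The new steps are Lemmas 6 to 8.

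**Presentation of the Paper.** Section 2 fixes the model. Section 3 simplifies the list of items, and Section 4 provides tools for general containers. The algorithm and the theorems are in Section 5, and open questions are in Section 6. The Appendix contains the standard arguments and the hardness proofs.

## 2 Notations and Preliminaries

We write $p(S)$ for the profit of a set $S$ of items, OPT for the optimal profit and Vol for volume. A *cube* is an open axis-parallel hypercube.

The group, the container and the items are given by Boolean combinations of polynomial inequalities with rational coefficients and degree at most a constant $b$. The number of inequalities is not restricted. Each item $K$ is nonempty and open. It comes with a rational *size* $s$ such that $K$ lies in the open Euclidean ball of radius $s$ about the origin. A placement at position $x$ therefore lies in $x+(-s,s)^d$.

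Let $\beta\ge1$ be an integer. An item $K$ of size $s$ is *$\beta$-fat* if

$$\mathrm{Vol}\{y:\mathrm{dist}(y,\partial K)<\rho\}\le\beta\,\frac{\rho}{s}\,\mathrm{Vol}(K)\qquad\text{for all }0<\rho\le s. \tag{1}$$

All scaled copies of a fixed item satisfy (1) with one $\beta$. So do all convex items that contain a ball of radius $\Omega(s)$. Both facts are shown in Appendix 7.1.

An item *fits into* another if it has a placement inside the other. This relation is transitive. A *chain* is a sequence of items each of which fits into all earlier ones. The *width* of the input is the least number of chains that partition it.

We assume that all items are $\beta$-fat and that the width is at most $w$. Let $\varepsilon=1/k$ for an integer $k\ge10$. A *constant* may depend on $d,G,b,\beta,w$ and $k$. We use

$$\alpha=\frac1{\beta d},\qquad\delta=\frac1{2\beta dk},\qquad\Delta=(\alpha\delta^{2k})^{-d},\qquad M=2k\Delta .$$

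Both $\Delta$ and $M$ are integers, and $\varepsilon M=2\Delta$.

Call a first-order formula over the reals *simple* if its number of free variables, its number of quantifiers and its degrees are bounded by constants. Its length and its rational coefficients are unrestricted. The following is the theorem of Collins [16] for a fixed number of variables; see also [17, Chapters 5 and 11].

**Lemma 1. Real Algebra.** *Given a list of simple formulas with free variables $y_1,\dots,y_D$, one can compute in polynomial time a partition of $\mathbb R^D$ into cells with the following properties.*

1. *Every formula has a constant truth value on every cell, and these values are computed.*
2. *Each cell comes with a simple defining formula and a sample point whose coordinates are algebraic numbers of constant degree.*
3. *If the first $i$ coordinates are fixed, for any $i\ge0$, the resulting fibre of a cell is empty or connected.*

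An algebraic number is specified by a polynomial and an isolating interval. A simple formula may therefore contain constantly many algebraic parameters of constant degree. Hence we can decide whether constantly many items can be packed into a region with a simple description, and find the packing if there is one. In particular we can compute which items fit into which. A partition into at most $w$ chains is then found by bipartite matching.

**Lemma 2. Fat Items.** *Let $K$ be a placement of an item of size $s$.*

1. *$K$ contains a cube of side $\alpha s$.*
2. *Consider pairwise disjoint cubes of side $g\le\delta s$. Those that meet $K$ have total volume at most $(1+\varepsilon/2)\mathrm{Vol}(K)$. If the cubes cover $K$ up to a null set, those contained in $K$ have total volume at least $(1-\varepsilon/2)\mathrm{Vol}(K)$.*

*Proof.* By (1) with $\rho=s/(2\beta)$, some point of $K$ has distance at least $\rho$ from $\partial K$. The open ball of radius $\rho$ about this point lies in $K$. It contains a cube of side $2\rho/\sqrt d\ge\alpha s$.

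A cube of side $g$ that meets $K$ but is not contained in $K$ meets $\partial K$. All its points have distance less than $d\delta s$ from $\partial K$. By (1), these cubes have total volume at most $\beta d\delta\,\mathrm{Vol}(K)=(\varepsilon/2)\mathrm{Vol}(K)$. Both claims of Part 2 follow. ∎

The next lemma is proved in Appendix 7.2.

**Lemma 3. Rounding.** *For finitely many indices $\nu$, let $\Pi_\nu$ be a list of vectors in $\mathbb Z_{\ge0}^r$ with coordinate sum at most $\Delta$. Let $x_{\nu\pi}\ge0$ be rationals with $\sum_{\pi\in\Pi_\nu}x_{\nu\pi}=1$ for every $\nu$. In polynomial time one can choose vectors $\pi^\nu\in\Pi_\nu$ such that, in every coordinate $t$,*

$$\sum_\nu\pi^\nu_t\ \ge\ \sum_{\nu,\pi}x_{\nu\pi}\pi_t-2\Delta .$$

## 3 Selecting and Separating the Items

**Outline.** We first guess a nearly optimal set of items, without knowing how to pack it. We replace this set by a *head* of constantly many shapes and a list of *types*, each needed in exactly $M$ copies. The types fall into levels of very different sizes. Later we enumerate placements of the head and, for each of them, pack the levels one after another.

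The first step is the selection method of [10], applied to each chain. A proof is given in Appendix 7.3.

**Lemma 4. Selection.** *In polynomial time one can list sets of items such that some listed set $S$ can be packed and has $p(S)\ge(1-3\varepsilon)\mathrm{OPT}$.*

We process each listed set $S$ in three steps.

**Grouping.** Restrict each chain to $S$ and cut it, from its beginning, into consecutive blocks of $M$ items. Put the fewer than $M$ leftover items into the head. If there are fewer than $k$ blocks, put them into the head as well.

Otherwise, discard the least profitable of the first $k$ blocks and put the blocks before it into the head. Every block after it becomes a *group*. The *type* $t$ of a group is the shape of its first item, with that item's size. The *value* $v_t$ is the average profit of the group.

**Separation.** For $i\in\mathbb Z$, let *band* $i$ consist of the types with size in $(\delta^{2i+2},\delta^{2i}]$. Choose the residue class of $i$ modulo $k$ whose groups have the least total profit, and discard these groups. If $i$ is in this class, the bands $i+1,\dots,i+k-1$ form a *level* with *grid size* $\delta^{2i+1}$.

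**Tiny Items.** Suppose that a type remains, and let $t_0$ be one of maximal size $\sigma$. Add $M$ copies of $t_0$ to the head, and discard the least profitable item of its group. Call a type *tiny* if its size is less than $\alpha\sigma/(2n)$. Remove $t_0$ and all tiny types from the list of types.

Finally, number the levels that are still nonempty so that their grid sizes are $g_1>\dots>g_J$. If $J=0$, only the head has to be packed, and Lemma 1 does this. We therefore assume $J\ge1$ in Sections 4 and 5.

**Lemma 5. Reduced Instance.** *The head has at most $(wk+1)M$ members. Taking $M$ copies of every type gives at most $n$ copies, of total value at most $p(S)$. Moreover:*

1. *If $S$ can be packed, then so can the head together with $M$ copies of every type.*
2. *The size $s$ of a type of level $j$ satisfies $\alpha\sigma/(2n)\le s\le\sigma$ and $\delta^{2k}g_j\le s\le\delta g_j$. Also $g_{j'}\le\delta s$ for all $j'>j$.*
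3. *A packing of the head and of $c_t\le M$ copies of each type $t$ yields a packing of input items with profit at least $(1-3\varepsilon)p(S)-\sum_t(M-c_t)v_t$.*

*Proof.* The first two sentences and Part 2 follow from the construction.

For Part 1, start from a packing of $S$. The type of a group fits into each item of the preceding block, so we put its $M$ copies in their places. The first group of a chain thus uses the places of the discarded block. The items put into the head during grouping stay where they are. The two later steps only remove copies or move them to the head.

For Part 3, note that each of the three steps discards profit at most $\varepsilon p(S)$. Put the $M-1$ remaining items of the group of $t_0$ into $M-1$ copies of $t_0$. By Lemma 2, the last copy contains a row of $n$ disjoint cubes of side $\alpha\sigma/n$. Every item whose type is tiny fits into one of these cubes. Finally, fill the $c_t$ copies of type $t$ with the most profitable items of its group. These have profit at least $c_tv_t$. ∎

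From now on, *copies* are the copies of the remaining types. A *pattern* of level $j$ is a multiset of at most $\Delta$ types of level $j$, written as a vector $\pi=(\pi_t)$. There are at most $(n+1)^\Delta$ patterns. By Lemmas 2 and 5, a copy of level $j$ has volume at least $g_j^d/\Delta$. Hence any disjoint copies of level $j$ inside a cube of side $g_j$ form a pattern.

## 4 Useful Tools for General Containers

A placement of the head is a vector $\theta\in\mathbb R^D$ that lists a matrix and a position for each member. Here $D$ is constant. Let $R(\theta)$ be the container minus the placed head.

There are two difficulties. An arbitrarily small change of $\theta$ may close a gap that many copies need, so we cannot round $\theta$. Also, $R(\theta)$ may be exponentially larger than the copies, so we cannot cover it by a grid. We begin with the second difficulty.

**Lemma 6. Anchors.** *In polynomial time one can compute simple formulas for the graphs of functions $a_1,\dots,a_m:\mathbb R^D\to\mathbb R^d$ with the following property. For every $\theta$, if all copies can be packed into $R(\theta)$, then they can be packed into $R(\theta)$ so that each lies in one of the windows*

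$$W_i(\theta)=a_i(\theta)+(-5n\sigma,5n\sigma)^d .$$

*Proof.* For each type $t$ there is a simple formula in $(\theta,x)$ saying that $t$ has a placement in $R(\theta)$ with position $x$. Apply Lemma 1 to these formulas, with the coordinates of $\theta$ first. For a cell $E$, let $E_\theta=\{x:(\theta,x)\in E\}$.

Each cell gives one function $a$. If $E_\theta$ is empty, put $a(\theta)=0$. Otherwise choose $a(\theta)\in E_\theta$ coordinate by coordinate. Given the earlier coordinates, the possible values of the next one form an interval, by Part 3 of Lemma 1. Take its midpoint if it is bounded, its point at distance 1 from the endpoint if it is a half-line, and 0 if it is $\mathbb R$. This rule is expressed by a simple formula.

Now take a packing of all copies into $R(\theta)$ and treat the copies one at a time. Let the current copy have position $x\in E_\theta$, and let $a=a(\theta)$ be the point chosen for this cell $E$. Every point of $E_\theta$ is the position of some placement of this type in $R(\theta)$.

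If $\|x-a\|_\infty\le4n\sigma$, leave the copy in place. Otherwise, the function $y\mapsto\|y-a\|_\infty$ takes every value in $[0,4n\sigma]$ on $E_\theta$, because $E_\theta$ is connected. Let each other copy, with position $x'$, forbid the values that differ from $\|x'-a\|_\infty$ by less than $2\sigma$. The forbidden values have total length at most $4(n-1)\sigma$. So some $y\in E_\theta$ has $\|y-a\|_\infty\le4n\sigma$ and $\|y-x'\|_\infty\ge2\sigma$ for all other positions $x'$. Move the copy to a placement in $R(\theta)$ with position $y$. It meets no other copy.

In both cases the copy now lies in the window around $a$. ∎

**Grids.** We call the points $a_i(\theta)$ *anchors*. Put $L=5n\sigma+g_1$. Join the indices $i$ and $i'$ if $\|a_i(\theta)-a_{i'}(\theta)\|_\infty<2L$. The connected components of this graph are the *clusters*, and the least index in a cluster is its *root*.

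A *label* is a tuple $\nu=(i,j,\tau,z)$ with $1\le i\le m$, a level $j$, a *shift* $\tau\in\{0,\dots,dk-1\}$, and $z\in\mathbb Z^d$ with $\|z\|_\infty\le2mL/g_j+1$. Its cube is

$$Q_\nu(\theta)=a_i(\theta)+g_j\Big(z+\frac{\tau}{dk}(1,\dots,1)\Big)+(0,g_j)^d .$$

Part 2 of Lemma 5 gives $L/g_j=O(n^2)$, so there are polynomially many labels.

The *grid* $\Gamma_{j\tau}(\theta)$ consists of the labels $\nu=(i,j,\tau,z)$ for which $i$ is a root and $Q_\nu(\theta)$ meets a window of the cluster of $i$. It has two properties.

- **(G1) The cubes of a grid are pairwise disjoint.** This is clear within one cluster. A cube that meets $W_i(\theta)$ lies in $a_i(\theta)+(-L,L)^d$, and these sets are disjoint for indices in different clusters.
- **(G2) The cubes of a grid cover all windows up to a null set.** A lattice cube that meets a window of the cluster lies within maximum distance $2mL$ of the root's anchor. So the bound on $z$ excludes none of them.

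**Signatures.** The *signature* of $\theta$ is the list of truth values of the following statements, for all indices $i,i'$, all labels $\nu$ and all patterns $\pi$ of the level of $\nu$.

- (S1) $\theta$ is a packing of the head into $C$, with all matrices in $G$.
- (S2) $\|a_i(\theta)-a_{i'}(\theta)\|_\infty<2L$.
- (S3) $Q_\nu(\theta)$ meets $W_i(\theta)$.
- (S4) $Q_\nu(\theta)\subset R(\theta)$.
- (S5) The pattern $\pi$ can be packed into $Q_\nu(\theta)\cap R(\theta)$.

**Lemma 7. Candidates for the Head.** *In polynomial time one can compute a set $\Theta\subset\mathbb R^D$ that contains a point of every signature that occurs. Its points have algebraic coordinates of constant degree. Two points with the same signature have the same grids, as sets of labels.*

*Proof.* There are polynomially many statements, and each is a simple formula in $\theta$. Apply Lemma 1 and let $\Theta$ be the set of sample points. The grids are determined by (S2) and (S3). ∎

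## 5 Knapsack Packing of Nested Fat Shapes

Fix $\theta\in\Theta$ that satisfies (S1), and place the head accordingly. We pack the levels in the order $1,\dots,J$ and never move a copy again.

**Packing One Level.** Consider level $j$ and a shift $\tau$. A label $\nu\in\Gamma_{j\tau}(\theta)$ is *blocked* if $Q_\nu(\theta)$ meets a copy that we placed at an earlier level. For every other label of this grid, let $\Pi_\nu$ be the set of patterns that satisfy (S5). It contains the empty pattern. The linear program $\mathrm{LP}(j,\tau)$ has variables $x_{\nu\pi}\ge0$ for unblocked $\nu$ and $\pi\in\Pi_\nu$:

$$\max\ \sum_tv_ty_t\quad\text{subject to}\quad\sum_{\pi\in\Pi_\nu}x_{\nu\pi}=1\ \text{ for all }\nu,\qquad y_t=\sum_{\nu,\pi}x_{\nu\pi}\pi_t\le M\ \text{ for all }t .$$

Here $t$ ranges over the types of level $j$. Let $V_j=M\sum_tv_t$ be the total value of this level.

The next lemma is the main step. It assumes nothing about where the earlier copies lie.

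**Lemma 8. Exchange.** *Suppose that all copies can be packed into $R(\theta^*)$, and that $\theta$ has the same signature as $\theta^*$. Suppose that we have placed at most $(1-\varepsilon)M$ copies of each type of the levels before $j$. Then for some shift $\tau$, the program $\mathrm{LP}(j,\tau)$ at $\theta$ has value at least $(1-\varepsilon)V_j$.*

*Proof.* By Lemma 6, fix a packing of all copies into $R(\theta^*)$ in which every copy lies in a window. We call its members *reference copies*.

*Choosing the shift.* A reference copy of level $j$ lies in a cube of side at most $2\delta g_j\le g_j/(dk)$. Consider the lattice hyperplanes of its cluster, for all $dk$ shifts together. In each direction they are $g_j/(dk)$ apart, and each belongs to one shift. So at most $d$ shifts cut this cube. For every other shift, the copy lies inside one cube of the grid. By averaging, there is a shift $\tau$ for which the reference copies of level $j$ that lie inside grid cubes have value at least $(1-\varepsilon)V_j$.

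By Lemma 7, $\Gamma_{j\tau}(\theta^*)=\Gamma_{j\tau}(\theta)$. We define three sets of labels in this grid.

- $\mathcal U$ contains the labels $\nu$ for which $Q_\nu(\theta^*)$ contains a reference copy of level $j$. Let $\pi^\nu$ be the pattern formed by these copies.
- $\mathcal F$ contains the labels $\nu$ for which $Q_\nu(\theta^*)$ lies inside a reference copy of an earlier level.
- $\mathcal B$ contains the labels that are blocked in our packing at $\theta$.

The reference copies are disjoint, so $\mathcal U\cap\mathcal F=\emptyset$.

*Counting.* Let $X$ be the total volume of the reference copies of the earlier levels. Our own earlier copies have total volume at most $(1-\varepsilon)X$. All these copies have size at least $g_j/\delta$. Lemma 2, together with (G1) and (G2), gives

$$|\mathcal B|\,g_j^d\ \le\ (1+\varepsilon/2)(1-\varepsilon)X\ \le\ (1-\varepsilon/2)X\ \le\ |\mathcal F|\,g_j^d .$$

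Therefore

$$|\mathcal U\cap\mathcal B|\ \le\ |\mathcal B\setminus\mathcal F|\ \le\ |\mathcal F\setminus\mathcal B| ,$$

and there is an injection $\varphi:\mathcal U\cap\mathcal B\to\mathcal F\setminus\mathcal B$.

*Exchanging.* For $\nu\in\mathcal U\setminus\mathcal B$, assign the pattern $\pi^\nu$ to $\nu$. Statement (S5) holds for this pair at $\theta^*$, and hence at $\theta$.

For $\nu\in\mathcal U\cap\mathcal B$, assign $\pi^\nu$ to $\varphi(\nu)$. The cube $Q_{\varphi(\nu)}(\theta^*)$ lies in a reference copy, and thus in $R(\theta^*)$. By (S4), the cube $Q_{\varphi(\nu)}(\theta)$ lies in $R(\theta)$. It is a translate of $Q_\nu(\theta^*)$, so $\pi^\nu$ can be packed into it.

No label receives two patterns, because $\mathcal U\cap\mathcal F=\emptyset$. Assign the empty pattern to all other unblocked labels. This is a feasible integral solution of $\mathrm{LP}(j,\tau)$ with value at least $(1-\varepsilon)V_j$. ∎

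The steps are collected in Algorithm 1.

> **Algorithm 1.** For every set $S$ listed by Lemma 4, compute the reduced instance and the set $\Theta$. For every $\theta\in\Theta$ that satisfies (S1):
>
> 1. Place the head according to $\theta$.
> 2. For $j=1,\dots,J$:
>    - Solve $\mathrm{LP}(j,\tau)$ for all $\tau$ and keep the best solution.
>    - Round it by Lemma 3, and pack the pattern chosen for $\nu$ into $Q_\nu(\theta)\cap R(\theta)$.
>    - For every type of level $j$, remove the copies in excess of $(1-\varepsilon)M$.
> 3. Replace the copies by input items as in Lemma 5.
>
> Return the most profitable packing found.

**Theorem 1.** *Fix $d,b,\beta,w$ and a semialgebraic group $G$ as in Section 2. The geometric knapsack problem has a PTAS on instances in which the items are $\beta$-fat and have width at most $w$, and the items and the container are described by polynomials of degree at most $b$. The output is an exact packing whose coordinates are algebraic numbers of degree bounded in terms of the fixed parameters and the accuracy.*

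*Proof.* Every solution considered is a packing. The copies of one level lie in disjoint cubes by (G1). They lie in $R(\theta)$, and their cubes avoid all earlier copies.

All enumerations and linear programs have polynomial size. Testing whether a cube meets one placed copy is a simple formula with constantly many algebraic parameters. The placements inside a cube are computed from $\theta$, the label and the pattern alone. They do not use the coordinates of earlier copies, so degrees and bit lengths do not accumulate over the levels. Step 3 takes constantly many further applications of Lemma 1 for each item. Hence the running time is polynomial and all coordinates have constant degree.

For the profit, take the set $S$ promised by Lemma 4. By Lemma 5, its head and all copies have a packing. Let $\theta^*$ be the placement of the head in it, and take $\theta\in\Theta$ with the same signature. Step 2 maintains the hypothesis of Lemma 8, so at every level the chosen solution has $\sum_tv_ty_t\ge(1-\varepsilon)V_j$. Since $2\Delta=\varepsilon M$ and $y_t\le M$, the number of copies of type $t$ that we keep is

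$$c_t\ \ge\ \min\{y_t-\varepsilon M,\ (1-\varepsilon)M\}\ =\ y_t-\varepsilon M .$$

Level $j$ thus loses value at most $2\varepsilon V_j$, and $\sum_jV_j\le p(S)$. By Lemma 5 the profit is at least $(1-5\varepsilon)p(S)\ge(1-8\varepsilon)\mathrm{OPT}$. ∎

**Corollary 1.** *Fix $d$, $b$, $G$ and finitely many compact star-shaped sets in $\mathbb R^d$ that have nonempty interior and are semialgebraic over $\mathbb Q$. There is a PTAS for packing rationally scaled copies of their interiors into a container described by polynomials of degree at most $b$.*

*Proof.* The items have bounded degree, and they are fat by Appendix 7.1. If $K$ is star-shaped about $c$ and $0<\lambda\le1$, then $c+\lambda(K-c)\subset K$. The same inclusion holds for the interiors. So the copies of each shape form a chain, and Theorem 1 applies. ∎

The following limits are proved in Appendix 7.4.

**Theorem 2.** *Let all profits be 1, and let the container be a union of axis-parallel boxes given in the input.*

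1. *Unless P = NP, there is no PTAS for scaled copies of one fixed U-shaped polygon under translations.*
2. *Unless P = NP, there is no PTAS for congruent boxes of unbounded aspect ratio in $\mathbb R^3$ with rotations by right angles.*
3. *Unless FPT = W[1], no PTAS for unit cubes in $\mathbb R^3$ under translations runs in time $f(\varepsilon)N^{O(1)}$, where $f$ is computable and $N$ is the input length.*

The items in Part 1 are fat. So the width bound cannot be omitted from Theorem 1, and star-shapedness cannot be omitted from Corollary 1. The items in Part 2 have width 1, so fatness cannot be omitted either.

## 6 Conclusion and Future Work

In fixed dimension, the existence of a PTAS for hypercubes follows from fatness and nestedness. These properties suffice for all semialgebraic items and containers of bounded degree, with or without rotations.

The exponent of our running time grows very quickly with $1/\varepsilon$, and for hypercubes in a hypercube the scheme of [5] is much faster. Theorem 2 does not exclude an efficient PTAS when the container is fixed. It also leaves open whether fatness is needed for a single chain of convex items under translations.

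## 7 Appendix

### 7.1 Examples of Fat Items

Let $K$ be a fixed item. Its boundary lies in the zero set of the product of the nonzero polynomials in its description. We use the following case of Wongkew's theorem [18]. For a nonzero polynomial $f$ and a ball $B$ of radius $r$, there is a constant $c$ such that, for all $\rho\le r$, the points within distance $\rho$ of $B\cap\{f=0\}$ have volume at most $c\rho$. Since $\mathrm{Vol}(K)>0$, this gives (1) for some $\beta$. Condition (1) is invariant under scaling $K$ and $s$ together.

Now let $K$ be convex and contain a ball of radius $r$. Take the centre of this ball as the origin and put $u=\rho/r$. The points at distance less than $\rho$ from $\partial K$ lie in $(1+u)K$. If $u<1$, they also lie outside $(1-u)K$. Their volume is thus at most $2du(1+u)^{d-1}\mathrm{Vol}(K)$. This gives (1) with $\beta$ depending only on $d$ and $s/r$.

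### 7.2 Proof of Lemma 3

Call a variable *floating* if it lies strictly between 0 and 1, and suppose that $F>0$ variables are floating. An index $\nu$ with a floating variable has at least two, so there are at most $F/2$ such indices.

Call a coordinate $t$ *active* if the sum of $\pi_t$ over all floating variables $x_{\nu\pi}$ exceeds $2\Delta$. Over all $t$, these sums add up to at most $F\Delta$. So fewer than $F/2$ coordinates are active.

There is therefore a nonzero direction, supported on the floating variables, that preserves $\sum_\pi x_{\nu\pi}$ for all $\nu$ and $\sum_{\nu,\pi}x_{\nu\pi}\pi_t$ for all active $t$. Move in this direction until some variable reaches 0 or 1, and repeat. The process ends with an integral solution after polynomially many steps.

The sum for coordinate $t$ does not change while $t$ is active. Afterwards it changes by at most $2\Delta$ in total, since each variable still floating changes by at most 1. ∎

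### 7.3 Proof of Lemma 4

Delete the items that have no placement in $C$. If none remain, there is nothing to prove. Otherwise let $P$ be the largest remaining profit, so that $P\le\mathrm{OPT}\le nP$.

Delete the items with profit below $\varepsilon P/n$, and round all other profits down to the form $(\varepsilon P/n)(1+\varepsilon)^i$ with integer $i\ge0$. The new optimum satisfies $\mathrm{OPT}'\ge(1-2\varepsilon)\mathrm{OPT}$. A *class* consists of the items of one chain with one rounded profit. There are $q=O(wk\log(nk))$ classes.

By trying $O(\log n)$ values, we may assume that we know $Z$ with $Z\le\mathrm{OPT}'<2Z$. Put $u=\varepsilon Z/q$. Fix an optimal solution for the rounded profits. Let $\ell_c$ be its rounded profit in class $c$, divided by $u$ and rounded down. Then $\sum_c\ell_c\le2kq$. There are at most $2^{(2k+1)q}$ nonnegative integer vectors with this property, which is polynomial in $n$. We try them all.

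From class $c$ take the shortest final segment, in chain order, whose rounded profit is at least $\ell_cu$. Skip the vector if there is no such segment. For the correct vector, the segment has at most as many items as the optimum uses from this class. Its $i$-th last item fits into the $i$-th last item used by the optimum. The union $S$ of the segments can therefore be packed, and

$$p(S)\ge\mathrm{OPT}'-qu\ge(1-3\varepsilon)\mathrm{OPT}.$$

This proves the lemma. ∎

### 7.4 Proof of Theorem 2

**Part 1.** Consider three-dimensional matching with ground sets $X,Y,Z$ of size $q$, in which every element lies in at least one and at most a constant number of triples. Petrank [19] proved that, for some $\gamma>0$, it is NP-hard to distinguish instances with a perfect matching from those in which every matching has at most $(1-\gamma)q$ triples. We realize the usual reduction to assignment problems geometrically; compare [10].

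Let $U=\big((0,3)\times(0,2)\big)\setminus[1,2]^2$. Give the elements $e$ distinct rational scales $\lambda_e\in[1,1.1]$. There is one item $\lambda_eU$ for each $e\in X\cup Y$, and there are $\deg(z)-1$ items $\lambda_zU$ for each $z\in Z$. With $m$ triples this makes $m+q=O(q)$ items.

The container consists of one *room* per triple, placed far apart. The room of $(x,y,z)$ is $[0,10]\times[0,2.2]$ minus the three *pillars* $(u,u+\lambda)\times(\lambda,\infty)$ with

$$(u,\lambda)=(2,\lambda_x),\quad(4.5,\lambda_z),\quad(7,\lambda_y).$$

Consider an item $\lambda'U$ in a room. Both its arms contain points of height 1.5, so their horizontal projections avoid those of the pillars. The item has width at least 3, and every stretch without a pillar has length at most 2. Hence some pillar, of width $\lambda$, lies between the arms, and $\lambda\le\lambda'$. The base of the item passes below this pillar, so $\lambda'\le\lambda$. Thus $\lambda'=\lambda$ and the position is $(u-\lambda,0)$.

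All three such placements lie in the room. The outer two are disjoint, and each overlaps the middle one. So a room holds at most two items, and it holds two only if these are the items of $x$ and $y$.

Given a perfect matching, put the items of $X\cup Y$ into its rooms and the items of $Z$ into the other rooms. This packs everything.

Conversely, suppose that all but $r$ items are packed. Then at least $q-r$ rooms hold two items, and their triples are disjoint in $X$ and in $Y$. If $c_z$ of them contain $z$, then at least $c_z-1$ items of $z$ are unpacked. Deleting at most $r$ of these triples therefore leaves a matching, of size at least $q-2r$. In the negative case this forces $r\ge\gamma q/2$, which is a constant fraction of the items.

**Part 2.** We use the representation of subdivided graphs by boxes, an idea of Chlebík and Chlebíková [20]. Maximum independent set in cubic graphs has no PTAS unless P = NP [21]. Take a cubic graph with vertices $1,\dots,q$ and edges $1,\dots,m$, and put $\ell=2(q+m)+1$. Write $I_i=[2i,2i+1]$.

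For each vertex $i$ take the box $I_i\times I_i\times[0,\ell]$. For each edge $e=\{i,j\}$ with $i<j$ take the boxes $[0,\ell]\times I_i\times I_e$ and $I_j\times[0,\ell]\times I_e$. The container is the union of these boxes. The items are $q+2m$ open boxes of dimensions $1\times1\times\ell$.

A placed item spans $(0,\ell)$ in some direction. At coordinate $1/2$ in this direction, the cross-section of the container consists of separated unit squares. So the item is the interior of one of the given boxes.

The overlap graph of these boxes is the input graph with every edge subdivided twice. Its independence number exceeds that of the input graph by exactly $m=3q/2$. Deleting at most $m$ vertices converts any of its independent sets into one of the input graph. A cubic graph has an independent set of size $q/4$, so a PTAS for the packing problem would give one for cubic graphs.

**Part 3.** Marx [22] proved that finding $\kappa$ pairwise disjoint squares among given axis-parallel unit squares is W[1]-hard with parameter $\kappa$. After a slight enlargement and rescaling, we may take the squares to be open. Let their lower left corners be $(x_i,y_i)\in[0,\ell]^2$, and put $\mu=1/(4\ell)$. The container is the union of the closed unit cubes with lower corners $(x_i,y_i,\mu(x_i+y_i))$. The interiors of two of these cubes meet exactly if the corresponding squares do.

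Suppose that a unit cube with lower corner $c$ lies in the container. Its vertices $c+(1,1,0)$ and $c+(0,0,1)$ lie in given cubes, with lower corners $u$ and $u'$ respectively. Then $u'_1\le c_1\le u_1$, $u'_2\le c_2\le u_2$ and $u_3\le c_3\le u'_3$. Hence

$$\mu(c_1+c_2)\le u_3\le c_3\le u'_3\le\mu(c_1+c_2).$$

Equality holds throughout, and so $c=u$. Thus $\kappa$ unit cubes can be packed exactly if $\kappa$ of the squares are pairwise disjoint. A scheme with the stated running time, run with $\varepsilon=1/(\kappa+1)$, would decide this in fixed-parameter time. ∎
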